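\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Maj}{\operatorname{Maj}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{\it Remark}

\numberwithin{equation}{section}

\begin{document}
\title{Insider games beyond the Donsker delta functional:\\ a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider games in which two insiders control a Brownian forward SDE with bounded smooth coefficients and compact convex control sets. Draouil and \O ksendal treat such games when the pair of signals has a Donsker delta functional. We expand the conditional law of the pair in an orthonormal basis of the Wiener space, regard the coefficients as operators, and ask that their Schatten $p$-norms be $q$-summable, where $2\le p\le\infty$ and $1\le q<\infty$. The case $p=q=2$ is a square integrable conditional density. We prove that this condition guarantees a solution of the state equation for all controls if and only if $1/p+1/q>1$ or $p=q=2$. In this range we obtain a necessary maximum principle and, under concavity, a sufficient one, in terms of limits of discretised Hamiltonians. The range includes two signals, each independent of the noise, which together determine its entire path.
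\end{abstract}

\section{Introduction}
In this paper we measure how far the theory of \emph{insider games} of Draouil and \O ksendal \cite{DrO2} extends beyond its basic hypothesis, the existence of a joint \emph{Donsker delta functional} for the signals of the two players. We place the square integrable form of this hypothesis in a two-parameter scale of conditions, and we find exactly which of them keep the game well defined. Some of these allow the two signals together to reveal the whole future.

The setting is the following. Let $B$ be a Brownian motion on $[0,T_0]$, $T_0>1$, with augmented filtration $\mathbb F=\{\F_t\}$. The game is played on $[0,1]$. Player $i$ knows from the start an $\F_{T_0}$-measurable signal $Y_i$, with law $\mu_i$ on a standard Borel space $E_i$. (Such a signal can always be coded by a real number.) We write $Y=(Y_1,Y_2)$. The set $\mathcal A_i$ of \emph{controls} of player $i$ consists of all functions $u_i(t,\omega,y_i)$ which are measurable for the product of the predictable and Borel $\sigma$-fields and take values in a compact convex set $\mathbf A_i\subset\R^{d_i}$. No regularity in $t$ or $y_i$ is required. The state equation is
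\begin{equation}\label{state}
\begin{cases}
dX(t)=b(t,X(t),u_1(t,Y_1),u_2(t,Y_2))\,dt+\sigma(t,X(t),u_1(t,Y_1),u_2(t,Y_2))\,d^-B(t),\\
X(0)=x_0\in\R .
\end{cases}
\end{equation}
The \emph{forward integral} $\int_0^t\varphi\,d^-B$ of \cite{RV} is the limit in probability, uniformly in $t$, of
\begin{equation}\label{forward}
\int_0^t\varphi(s)\,\frac{B((s+\varepsilon)\wedge1)-B(s)}{\varepsilon}\,ds\qquad\text{as }\varepsilon\downarrow0 .
\end{equation}
For locally bounded $\mathbb F$-predictable $\varphi$ it is the It\^o integral. Player $i$ maximises the \emph{performance functional}
\begin{equation}\label{perf}
J_i(u)=\E\Big[\int_0^1f_i(t,X(t),u_1(t,Y_1),u_2(t,Y_2))\,dt+g_i(X(1))\Big],
\end{equation}
and $u=(u_1,u_2)$ is a \emph{Nash equilibrium} if neither player gains by a unilateral change of control. Throughout, $b$ and $\sigma$ are restrictions of smooth functions on $\R^{2+d_1+d_2}$ which are bounded together with each of their derivatives. The functions $f_i,g_i$ are $C^1$, and they and their first derivatives are bounded by a polynomial in $|x|$.

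The method of \cite{DrO1,DrO2} is to solve, for each fixed $y=(y_1,y_2)$, the It\^o equation
\begin{equation}\label{param}
dx(t,y)=b(t,x(t,y),u_1(t,y_1),u_2(t,y_2))\,dt+\sigma(t,x(t,y),u_1(t,y_1),u_2(t,y_2))\,dB(t),
\end{equation}
with $x(0,y)=x_0$, and to weight the result by the conditional density $\E[\delta_Y(y)|\F_t]$. This density need not exist, but its coefficient along any $F\in L^2(\F_1)$ always makes sense as the bilinear form
\begin{equation}\label{coef}
c_F(\varphi,\psi)=\E[F\varphi(Y_1)\psi(Y_2)].
\end{equation}
We say that $Y$ satisfies $D(p,q)$ if $\sum_j\|c_{F_j}\|_p^q<\infty$ for some orthonormal basis $(F_j)$, where $\|\cdot\|_p$ is the Schatten norm (Definition \ref{defD}). Condition $D(2,2)$ means that the conditional density with respect to $\mu_1\otimes\mu_2$ exists and is square integrable.

\begin{theorem}\label{main}
Let $2\le p\le\infty$ and $1\le q<\infty$.
\begin{enumerate}
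\item[(a)] Suppose that $Y$ satisfies $D(p,q)$, where
\begin{equation}\label{range}
\frac1p+\frac1q>1\qquad\text{or}\qquad p=q=2 .
\end{equation}
Then \eqref{state} has a canonical solution for every pair of controls, and its moments are bounded uniformly in the controls. A necessary maximum principle holds, and so does a sufficient one under concavity. In both, the integrated gradient of the Hamiltonian is a weak limit over discretisations of the signals.
\item[(b)] There is a pair $Y$ such that $\F_1,Y_1,Y_2$ are pairwise independent, $D(p,1)$ holds for every $p>2$, and the path $B|_{[0,1]}$ is a function of $Y$. So (a) applies, although $Y$ has no Donsker delta functional and $B$ is a semimartingale for $\F_t\vee\sigma(Y)$ on no subinterval of $[0,1]$.
\item[(c)] There is a pair $Y$ such that $\F_1,Y_1,Y_2$ are pairwise independent, $D(p,q)$ holds for all exponents which violate \eqref{range}, and $dX=u_1u_2\,d^-B$ has no solution for some controls with values $\pm1$.
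\end{enumerate}
\end{theorem}

Thus the boundary is the line $1/p+1/q=1$, and $(2,2)$ is the only point of that line where solvability is guaranteed. The gain comes from having two players. If $Y_2$ is constant, each $c_F$ has rank at most one, and every condition in the range \eqref{range} implies $D(2,2)$.

Unlike \cite{DrO2}, we allow neither jumps nor an explicit dependence of the coefficients on $Y$. The word ``canonical'' refers to the unique continuous extension of the solution $x(t,Y)$ from controls which use finitely many bits of the signals. We do not claim uniqueness among all anticipating solutions, nor existence of equilibria. The threshold is sharp within the scale $D(p,q)$; it is not a necessary condition on an individual pair.

Let us compare with earlier work. A conditional density makes $B$ a semimartingale in the enlarged filtration \cite{J}, and so does the weaker condition of \cite{IPW}. The recent study \cite{YS} of controlled forward equations concerns one insider with a Donsker delta functional. For one insider with logarithmic utility, existence of an optimal portfolio or finiteness of the value forces the semimartingale property \cite{BO,AI,LZ}. In pathwise control, where one controller knows the whole noise, the problem degenerates unless the noise coefficient is uncontrolled or the variation of the control is penalised \cite{DFG,AC}. Part (b) shows that neither restriction is needed if this knowledge is suitably divided between two controllers. We know of no earlier result of this kind. The closest in spirit is \cite{KS}, where a product of martingales from two filtrations is a good integrator without being a semimartingale.

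Several of our tools are borrowed. Rough paths were applied to anticipating equations in \cite{CFV} and compared with integrals by regularisation in \cite{GORT}. Bounding a linearised rough equation by counting intervals is an idea of \cite{CLL}. The example in (b) uses inner products modulo 2, whose ability to hide a bit from two separated parties is well known in communication complexity and cryptography \cite{CG,DDV}.

The paper is organised as follows:
\begin{itemize}
\item Section 2 introduces $D(p,q)$ and an inequality which replaces integration against the Donsker delta functional.
\item Section 3 estimates iterated integrals of products of the two players' controls.
\item Section 4 solves the state equation.
\item Sections 5 and 6 contain the sufficient and the necessary maximum principle. This completes part (a).
\item Section 7 constructs the examples of parts (b) and (c).
\end{itemize}

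\section{The Donsker delta functional and its coefficients}
For a real $F\in L^2(\F_1)$, the form \eqref{coef} is defined on bounded Borel functions. If it comes from a bounded operator $L^2(\mu_2)\to L^2(\mu_1)$, we denote that operator by $c_F$ too. Then $\|c_F\|_p$ is its Schatten norm, that is, the $\ell^p$-norm of its singular values, or its operator norm if $p=\infty$. Otherwise we put $\|c_F\|_p=\infty$.

\begin{definition}\label{defD}
The pair $Y$ satisfies $D(p,q)$ if there is an orthonormal basis $(F_j)$ of $L^2(\F_1)$ such that
\[
K:=\Big(\sum_j\|c_{F_j}\|_p^q\Big)^{1/q}<\infty .
\]
\end{definition}

Put $\mu=\mu_1\otimes\mu_2$ and $\PP_0=\PP|_{\F_1}\otimes\mu$. Under $\PP_0$ the parameter $y$ is independent of $B$, so It\^o calculus is available.

\begin{proposition}\label{density}
\begin{enumerate}
\item[(i)] $D(2,2)$ holds if and only if the conditional law of $Y$ given $\F_1$ has a density $\rho\in L^2(\PP_0)$ with respect to $\mu$.
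\item[(ii)] If $D(p,q)$ holds with $q\le2$, then for $i=1,2$ the law of $(\omega,Y_i)$ on $\F_1\otimes\mathcal B(E_i)$ is absolutely continuous with respect to $\PP\otimes\mu_i$.
\end{enumerate}
\end{proposition}
\dproof
(i) The norm $\|c_F\|_2$ is the $L^2(\mu)$-norm of the kernel of $c_F$. If $\rho$ exists, this kernel is $\E[F\rho(y)]$, and Parseval's identity gives $D(2,2)$. Conversely, under $D(2,2)$ the series $\rho=\sum_jF_j\,c_{F_j}(y)$ converges in $L^2(\PP_0)$. Expanding $F$ in the basis gives $c_F(\varphi,\psi)=\int\rho F\varphi\psi\,d\PP_0$.

(ii) We have $\sum_j\|c_{F_j}1\|_{L^2(\mu_1)}^2<\infty$. The same expansion shows that $\sum_jF_j\,c_{F_j}1$ is the required density for $i=1$. For $i=2$ use the adjoints.
\fproof

Until the end of Section 6 we assume $D(p,q)$ and \eqref{range}. Increasing $q$ slightly if necessary, we may suppose that $1<q\le2$. Then there are $\theta\in[0,1)$ and $r\in[2,\infty)$ with
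\begin{equation}\label{theta}
\frac1q=\frac{1-\theta}2+\theta,\qquad \frac1p=\frac{1-\theta}2+\frac\theta r .
\end{equation}
Indeed, $\theta=2/q-1$ and $\theta/r=1/p+1/q-1$; if $p=q=2$ we take $r=2$. The role of \eqref{range} is to make $r$ finite.

Fix increasing finite partitions of $E_i$, indexed by $n$, which generate the Borel sets. We call a function \emph{discrete} if, for some $n$, it depends on $y_i$ only through the cell of level $n$ containing $y_i$. For bounded $\varphi(t,\omega,y_i)$, let $\varphi^n$ be its $\mu_i$-average over the cells of level $n$. On a null cell we use the value at a fixed point of that cell. By martingale convergence, $\varphi^n\to\varphi$ $\mu_i$-a.e.\ for every $(t,\omega)$.

\emph{Convergence in measure} will refer to $dt\otimes\PP\otimes\mu_i$. By Proposition \ref{density}(ii) it implies convergence in $dt\otimes\PP$-measure after substituting $y_i=Y_i$.

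A discrete $\Phi(\omega,y)\in L^2(\PP_0)$ is a random matrix, indexed by the pairs $(a_1,a_2)$ of non-null cells of some level. Writing $\circ$ for the entrywise product, we put
\[
N_r(\Phi)=\sup\big\{(\E\|\Phi\circ L\|_r^2)^{1/2}:\ L\text{ a deterministic complex matrix},\ \|L\|_r\le1\big\}.
\]

\begin{lemma}\label{transfer}
For such $\Phi$ we have $\|\Phi\|_{L^2(\PP_0)}\le N_2(\Phi)$ and
\[
|\E[\Phi(Y)]|\le K\,\|\Phi\|_{L^2(\PP_0)}^{1-\theta}\,N_r(\Phi)^\theta .
\]
\end{lemma}
\dproof
Let $e_i$ be the unit vector with entries $\mu_i(a_i)^{1/2}$. The choice $L=e_1e_2^{\top}$ gives the first inequality. For a finite sequence of matrices $(L_j)$ define the linear form
\[
\Lambda((L_j))=\sum_j\E\big[F_j\,e_1^{\top}(\Phi\circ L_j)e_2\big].
\]
The inequalities of Cauchy--Schwarz and Bessel give the first of the bounds
\[
|\Lambda|\le\|\Phi\|_{L^2(\PP_0)}\Big(\sum_j\|L_j\|_2^2\Big)^{1/2},\qquad
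|\Lambda|\le N_r(\Phi)\sum_j\|L_j\|_r .
\]
The second holds because the operator norm is at most $\|\cdot\|_r$. By \eqref{theta}, the complex interpolation space $[\ell^2(S_2),\ell^1(S_r)]_\theta$ is $\ell^q(S_p)$ with equal norms, where $S_p$ is the Schatten class; see \cite[Theorem 5.1.2]{BL} and \cite{PX}. Hence
\[
|\Lambda|\le\|\Phi\|_{L^2(\PP_0)}^{1-\theta}N_r(\Phi)^\theta\Big(\sum_j\|L_j\|_p^q\Big)^{1/q}.
\]
Now take $L_j(a_1,a_2)=c_{F_j}(1_{a_1},1_{a_2})/(\mu_1(a_1)\mu_2(a_2))^{1/2}$ for $j\le m$. This matrix is a compression of $c_{F_j}$, so $\|L_j\|_p\le\|c_{F_j}\|_p$. Moreover
\[
\Lambda=\sum_{a_1,a_2}\sum_{j\le m}\E[F_j\Phi(a_1,a_2)]\,\E[F_j1_{a_1\times a_2}(Y)],
\]
which tends to $\E[\Phi(Y)]$ as $m\to\infty$.
\fproof

\section{Iterated integrals for two insiders}
A \emph{product integrand} is a function $h=\varphi(t,\omega,y_1)\psi(t,\omega,y_2)$, where the factors are measurable in the same sense as controls and $|\varphi|,|\psi|\le1$. If they are discrete, then $h(t)\circ L=\operatorname{diag}(\varphi(t))\,L\operatorname{diag}(\psi(t))$, so
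\begin{equation}\label{schur}
\|h(t)\circ L\|_r\le\|L\|_r .
\end{equation}
This is where we use that the players do not share their signals.

An \emph{integrator} is one of the two processes $\xi(t)=B(t)$ and $\xi(t)=t$. The \emph{elementary integrals} of order one and two on an interval $J=[s,t]\subset[0,1]$ are defined under $\PP_0$ by
\[
M(v)=\int_s^vh\,d\xi\qquad\text{and}\qquad M(v)=\int_s^v\Big(\int_s^{\kappa(w)}h'\,d\xi'\Big)h(w)\,d\xi(w),\qquad v\in J.
\]
Here $h,h'$ are product integrands, $\xi,\xi'$ are integrators, and $\kappa$ is a deterministic Borel function with $s\le\kappa(w)\le w$. We write $M=M(t)$. Extending the integrands by zero, we can also regard $M$ as an elementary integral on $[0,1]$.

\begin{lemma}\label{multiplier}
Let $J_1,\dots,J_m$ be intervals with disjoint interiors. Let $\Phi_k$ be a product of elementary integrals on $J_k$, with discrete integrands, whose orders add up to $d_k$. Then for every $r\in[2,\infty)$,
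\[
N_r(\Phi_1\cdots\Phi_m)\le\prod_{k=1}^m(4rd_k|J_k|)^{d_k/2},\qquad\text{where }0^0=1.
\]
\end{lemma}
\dproof
Write $|H|_*=(\E\|H\|_r^2)^{1/2}$ for a random matrix $H$. By \cite{BCL}, all matrices $A,H$ satisfy
\[
\tfrac12\big(\|A+H\|_r^2+\|A-H\|_r^2\big)\le\|A\|_r^2+(r-1)\|H\|_r^2 .
\]
We apply this to one Brownian increment at a time, using its symmetry. For predictable matrix-valued step processes, and then by approximation for all square integrable predictable ones, we get
\begin{equation}\label{ito}
\Big|\int_s^vH\,d\xi\Big|_*\le\Big(r\int_s^v|H(w)|_*^2\,dw\Big)^{1/2}
\end{equation}
with $\xi=B$. For $\xi(t)=t$ this holds by the Cauchy--Schwarz inequality, since $v-s\le1$.

Let $L$ be an $\F_s$-measurable random matrix with finite moments. We claim that every product $\Phi(v)$ of elementary integrals on $[s,t]$ of total order $d$ satisfies
\begin{equation}\label{claim}
|\Phi(s+\tau)\circ L|_*\le(4rd\tau)^{d/2}|L|_* .
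\end{equation}
This is clear for $d=0$, and we argue by induction. Each factor has differential $N(w)h(w)\,d\xi(w)$. For fixed $w$, $N(w)$ is either $1$ or the value at time $w$ of an elementary integral of order one, with integrand $h'1_{[s,\kappa(w)]}$. So It\^o's formula expresses $\Phi$ as a sum of two kinds of terms:
\begin{itemize}
\item at most $d$ integrals $d\xi(w)$ of a product integrand times a product of total order $d-1$;
\item if $d\ge2$, at most $d^2/2$ integrals $dw$ of a product integrand times a product of total order $d-2$.
\end{itemize}
By \eqref{schur}, \eqref{ito} and the induction hypothesis, their contributions are at most $|L|_*$ times
\[
d\Big(r\int_0^\tau(4rdw)^{d-1}dw\Big)^{1/2}=\frac{(4rd\tau)^{d/2}}2
\quad\text{and}\quad
\frac{d^2}2\int_0^\tau(4rdw)^{d/2-1}dw=\frac{(4rd\tau)^{d/2}}{4r},
\]
respectively. This proves \eqref{claim}. To finish, order the intervals from left to right and apply \eqref{claim} on $J_k$ to the matrix $(\Phi_1\cdots\Phi_{k-1})\circ L$.
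\fproof

The law of $(\omega,Y)$ may be singular with respect to $\PP_0$. The substitution $y=Y$ in a general elementary integral therefore has to be defined.

\begin{proposition}\label{subst}
Let $M$ be an elementary integral, and let $M^n$ be obtained by replacing each factor $\varphi$ of its integrands by $\varphi^n$. Then $M^n(Y)$ converges in every $L^m(\PP)$, $m<\infty$. We denote the limit by $M(Y)$. For any two elementary integrals,
\begin{equation}\label{cont}
\|M(Y)-M'(Y)\|_{L^2(\PP)}\le C\|M-M'\|_{L^4(\PP_0)}^{1-\theta},
\end{equation}
where $C$ depends only on $K$ and $r$. For products as in Lemma \ref{multiplier}, with arbitrary product integrands,
\begin{equation}\label{moments}
\Big|\E\prod_{k}\Phi_k(Y)\Big|\le K\prod_{k}(4rd_k|J_k|)^{d_k/2}.
\end{equation}
Finally, if the factors of the integrands converge in measure, then $M(Y)$ converges in $L^2(\PP)$.
\end{proposition}
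\dproof
Suppose first that the integrands are discrete. Then \eqref{moments} follows from Lemma \ref{transfer} and from Lemma \ref{multiplier}, used with the exponents $2$ and $r$. For \eqref{cont}, apply Lemma \ref{transfer} to $\Phi=(M-M')^2$; expanding the square gives $N_r(\Phi)\le4(16r)^2$.

If the factors converge in measure, the integrals converge in $L^4(\PP_0)$, by the Burkholder--Davis--Gundy (BDG) inequality and dominated convergence. Hence $M^n(Y)$ is Cauchy in $L^2(\PP)$. By \eqref{moments} it is bounded in every $L^m(\PP)$, so it converges in all these spaces. Both inequalities pass to the limit, and the last assertion follows from \eqref{cont}.
\fproof

\section{The general state equation}
\subsection{Facts about rough paths}
Fix $\alpha\in(1/3,1/2)$. For $J=[s,t]$ we write $Z_J=Z_{s,t}$ for the increment of a path. We use paths with values in $\ell^1$, and we identify the tensor square of $\ell^1$ with $\ell^1(\mathbb N^2)$. Consider paths $Z,Z'$ and a two-parameter function $W$ which satisfy Chen's relation
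\begin{equation}\label{chen}
W_{s,t}=W_{s,v}+W_{v,t}+Z_{s,v}\otimes Z'_{v,t},\qquad s\le v\le t.
\end{equation}
A \emph{rough path} $\bZ=(Z,\ZZ)$ is the case $Z'=Z$, $W=\ZZ$, with finite H\"older seminorms $\|Z\|_\alpha$ and $\|\ZZ\|_{2\alpha}$. Its size on an interval $I$ is
\[
|\bZ|_I=|I|^\alpha\big(\|Z\|_{\alpha,I}+\|\ZZ\|_{2\alpha,I}^{1/2}\big).
\]
We need three facts from \cite[Chapters 3, 4 and 8]{FH}.

\begin{itemize}
\item[(R1)] \emph{Chaining.} Let $\mathcal D_j(I)$ be the partition of $I$ into $2^j$ equal intervals, and put $S_\beta(Z)=\sum_{j\ge0}2^{j\beta}\max_{J\in\mathcal D_j(I)}|Z_J|$. If $Z,Z',W$ are continuous and satisfy \eqref{chen}, then
\[
|I|^\alpha\|Z\|_{\alpha,I}\le CS_\alpha(Z),\qquad
|I|^{2\alpha}\|W\|_{2\alpha,I}\le C\big(S_{2\alpha}(W)+S_\alpha(Z)S_\alpha(Z')\big).
\]
Suppose that random $Z,Z',W$ satisfy \eqref{chen} and, for all $m$, $\|Z_J\|_{L^m}+\|Z'_J\|_{L^m}\le C_m|J|^{1/2}$ and $\|W_J\|_{L^m}\le C_m|J|$. Then they have continuous versions. For every $\alpha<1/2$, all moments of their H\"older seminorms are bounded in terms of $\alpha$ and the $C_m$. (This is Theorem 3.1 of \cite{FH} with its proof, which does not use that $Z'=Z$.)

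\item[(R2)] \emph{Sewing.} Let $\Xi$ be continuous with $|\Xi_{s,t}-\Xi_{s,v}-\Xi_{v,t}|\le A|t-s|^{3\alpha}$. There is a unique path $\mathcal I$ with $\mathcal I_0=0$ and $\mathcal I_{s,t}-\Xi_{s,t}=O(|t-s|^{3\alpha})$, and it satisfies $|\mathcal I_{s,t}-\Xi_{s,t}|\le CA|t-s|^{3\alpha}$. A path $G$ is \emph{controlled} by $Z$ if $G_{s,t}=G'_sZ_{s,t}+R_{s,t}$ with $\|G'\|_\alpha+\|R\|_{2\alpha}<\infty$. For such $G$ with values in $\ell^\infty$, the rough integral $\int G\,d\bZ$ is the path $\mathcal I$ associated with $\Xi_{s,t}=G_sZ_{s,t}+G'_s\ZZ_{s,t}$.

\item[(R3)] \emph{Equations.} If $V\in C^3_b(\R^d;L(\ell^1,\R^d))$, then $dX=V(X)\,d\bZ$ has a unique controlled solution with $X'=V(X)$ and a given initial value. It depends continuously on $\bZ$ in the H\"older metric. Its oscillation on $I$ is at most $C_V\max(|\bZ|_I,|\bZ|_I^{1/\alpha})$.
\end{itemize}

\subsection{The rough path generated by the controls}
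A \emph{driver} is a sequence of product integrands $h^k$ and integrators $\xi^k$, together with weights $w_k>0$ of sum $1$. Using Proposition \ref{subst}, define
\[
Z^k_{s,t}=\Big(\int_s^th^kd\xi^k\Big)(Y),\qquad
\ZZ^{kl}_{s,t}=\Big(\int_s^t\Big(\int_s^vh^kd\xi^k\Big)h^l(v)\,d\xi^l(v)\Big)(Y),
\]
and put $Z=(w_kZ^k)_k$ and $\ZZ=(w_kw_l\ZZ^{kl})_{k,l}$.

\begin{lemma}\label{lift}
The pair $\bZ=(Z,\ZZ)$ has a version which is a rough path. If the integrators and weights are fixed and the factors of each $h^k$ converge in measure, then $\bZ$ converges in probability in the H\"older metric.
\end{lemma}
\dproof
Additivity and Chen's relation hold for discrete integrands and pass to the limit. The moment bounds required in (R1) follow from \eqref{moments} and Minkowski's inequality, with constants independent of the driver.

If the factors converge, then $Z_{s,t}$ and $\ZZ_{s,t}$ converge in $L^2$ for fixed $s,t$, by Proposition \ref{subst} and dominated convergence in $k,l$. By (R1) the seminorms with an exponent $\alpha'\in(\alpha,1/2)$ are bounded in probability. Equicontinuity gives uniform convergence in probability, and interpolation gives convergence for the exponent $\alpha$.
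\fproof

\begin{lemma}\label{roughforward}
Let $G=(G^k)$ be a random $\ell^\infty$-valued path which is a.s.\ controlled by $Z$. It need not be adapted. Then the forward integral below exists, and
\[
\int_0^tG\,d\bZ=\int_0^t\sum_{k:\,\xi^k\ne B}w_kG^k_sh^k(s,Y)\,ds+\int_0^t\sum_{k:\,\xi^k=B}w_kG^k_sh^k(s,Y)\,d^-B(s).
\]
\end{lemma}
\dproof
Put
\[
Z^{l,\varepsilon}_{s,t}=\int_s^th^l(v,Y)\frac{\xi^l((v+\varepsilon)\wedge1)-\xi^l(v)}\varepsilon\,dv,\qquad
W^{kl,\varepsilon}_{s,t}=\int_s^tZ^k_{s,v}\,dZ^{l,\varepsilon}_v ,
\]
and form $Z^\varepsilon,W^\varepsilon$ with the same weights as before. Then $(Z,Z^\varepsilon,W^\varepsilon)$ satisfies \eqref{chen}. It suffices to prove that $\mathcal I^\varepsilon=\int G\,dZ^\varepsilon$ tends to $\mathcal I^0=\int G\,d\bZ$ uniformly in probability.

\emph{Step 1: bounds.} Fix $s<t$. For $\tau\in[0,\varepsilon)$ let $v_j=s+\tau+j\varepsilon$, $j\ge0$, and
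\[
\Sigma_\tau=\sum_{j:\,v_j<t}Z^k_{s,v_j}\,h^l(v_j,Y)\big(\xi^l(v_{j+1}\wedge1)-\xi^l(v_j)\big).
\]
Then $W^{kl,\varepsilon}_{s,t}=\varepsilon^{-1}\int_0^\varepsilon\Sigma_\tau\,d\tau$. Let $M_\tau$ be the elementary integral of order two on $[s,(t+\varepsilon)\wedge1]$ with $\kappa=v_j$ and outer integrand $h^l(v_j)$ on $(v_j,v_{j+1}]$ for $v_j<t$, and outer integrand $0$ elsewhere. We have $\Sigma_\tau=M_\tau(Y)$. This is clear for discrete integrands, and it passes to the limit by Propositions \ref{density}(ii) and \ref{subst}. Since $\Sigma_\tau=0$ for $\tau\ge t-s$, \eqref{moments} gives
\[
\|W^{kl,\varepsilon}_{s,t}\|_{L^m}\le\min\Big(1,\frac{t-s}\varepsilon\Big)C_m(t-s+\varepsilon)\le2C_m(t-s).
\]
In the same way $\|Z^{l,\varepsilon}_{s,t}\|_{L^m}\le2C_m(t-s)^{1/2}$. By (R1), $\|Z^\varepsilon\|_\alpha+\|W^\varepsilon\|_{2\alpha}$ is bounded in probability, uniformly in $\varepsilon$.

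\emph{Step 2: convergence for fixed $s,t$.} Under $\PP_0$ let $\gamma(v)=1_{[s,t)}(v)h^l(v)\int_s^vh^kd\xi^k$ and $M=\int\gamma\,d\xi^l$. The integrand of $M_\tau$ at time $v$ is $\gamma(v-\delta)$, where $\delta\in(0,\varepsilon]$ is congruent to $v-s-\tau$ modulo $\varepsilon$. By the BDG inequality and the continuity of translations,
\[
\frac1\varepsilon\int_0^\varepsilon\|M_\tau-M\|^4_{L^4(\PP_0)}d\tau\le\frac C\varepsilon\int_0^\varepsilon\|\gamma(\cdot-\delta)-\gamma\|^4_{L^4(dv\otimes\PP_0)}d\delta\longrightarrow0 .
\]
Now \eqref{cont} gives $W^{kl,\varepsilon}_{s,t}\to\ZZ^{kl}_{s,t}$ in $L^2(\PP)$. Summing with the weights, $W^\varepsilon_{s,t}\to\ZZ_{s,t}$. Likewise $Z^\varepsilon_{s,t}\to Z_{s,t}$.

\emph{Step 3: sewing.} Let $\Xi^\varepsilon_{s,t}=G_sZ^\varepsilon_{s,t}+G'_sW^\varepsilon_{s,t}$, where $Z^0=Z$ and $W^0=\ZZ$. By \eqref{chen},
\[
\Xi^\varepsilon_{s,t}-\Xi^\varepsilon_{s,v}-\Xi^\varepsilon_{v,t}=-R_{s,v}Z^\varepsilon_{v,t}-G'_{s,v}W^\varepsilon_{v,t}.
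\]
For fixed $\varepsilon>0$ we have $\mathcal I^\varepsilon_{s,t}-\Xi^\varepsilon_{s,t}=\int_s^tR_{s,v}\,dZ^\varepsilon_v=O(|t-s|^{1+2\alpha})$. So $\mathcal I^\varepsilon$ is the path which (R2) associates with $\Xi^\varepsilon$. Using (R2) on the grid $t_j=j/m$, we get
\[
\sup_t|\mathcal I^\varepsilon_t-\mathcal I^0_t|\le\sum_{j<m}|\Xi^\varepsilon_{t_j,t_{j+1}}-\Xi^0_{t_j,t_{j+1}}|+A_\varepsilon\,(m^{1-3\alpha}+m^{-\alpha}),
\]
where $A_\varepsilon$ does not depend on $m$ and is bounded in probability by Step 1. Let $\varepsilon\to0$, using Step 2, and then let $m\to\infty$.
\fproof

The next lemma will provide integrability.

\begin{lemma}\label{count}
Let $\eta>0$. There is a random variable $\nu$ such that $[0,1]$ can be divided into at most $\nu$ intervals $J$ with $|\bZ|_J\le\eta$, and such that for every $\lambda>0$ the moment $\E e^{\lambda\nu}$ is bounded independently of the driver.
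\end{lemma}
\dproof
Put $\Theta_J=(|Z_J|^2+|\ZZ_J|)/|J|$ and fix $0<c_0<1/(16er)$. We first show that intervals $J_1,\dots,J_m$ with disjoint interiors satisfy
\begin{equation}\label{joint}
\E\exp\Big(c_0\sum_{k=1}^m\Theta_{J_k}\Big)\le KC^m .
\end{equation}
By the Cauchy--Schwarz inequality we may treat the two terms of $\Theta_J$ separately, with $2c_0$ in place of $c_0$. Jensen's inequality gives
\[
e^{2c_0|Z_J|^2/|J|}\le\sum_lw_le^{2c_0(Z^l_J)^2/|J|},\qquad
e^{2c_0|\ZZ_J|/|J|}\le2\sum_{l,l'}w_lw_{l'}\cosh\big(2c_0\ZZ^{ll'}_J/|J|\big).
\]
Multiply over the intervals, expand in power series, and apply \eqref{moments} to each of the resulting nonnegative terms. The two expectations are at most $K$ times the $m$-th power of
\[
\sum_{n\ge0}\frac{(16rc_0n)^n}{n!}\qquad\text{and}\qquad2\sum_{n\ge0}\frac{(32rc_0n)^{2n}}{(2n)!},
\]
respectively. Both series converge, which proves \eqref{joint}.

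Now divide $[0,1]$ into equal intervals $I_1,\dots,I_m$ and put
\[
U_k=\sum_{j\ge0}4^{-j}\sum_{J\in\mathcal D_j(I_k)}e^{c_0\Theta_J}\ \ge1 .
\]
Expanding the product and using \eqref{joint} gives $\E\prod_kU_k\le K(2C)^m$. For $J\in\mathcal D_j(I_k)$ we have $c_0\Theta_J\le\log U_k+j\log4$. Hence (R1) yields $m|\bZ|_{I_k}^2\le C(1+\log U_k)$. With $\zeta_m=\sum_k|\bZ|^2_{I_k}$ and new constants $c,C>0$, we obtain $\E e^{cm\zeta_m}\le KC^m$, and so
\begin{equation}\label{tail}
\PP(\zeta_m>m^{2\alpha})\le KC^me^{-cm^{1+2\alpha}} .
\end{equation}
If $I_k$ is cut into $N$ equal parts, the size of $\bZ$ on each part is at most $N^{-\alpha}|\bZ|_{I_k}$. The number of intervals needed is therefore at most
\[
\sum_k\big(1+\eta^{-1/\alpha}|\bZ|_{I_k}^{1/\alpha}\big)\le m+\eta^{-1/\alpha}\zeta_m^{1/(2\alpha)} .
\]
Let $m^*$ be the first $m$ with $\zeta_m\le m^{2\alpha}$, and take $\nu=(1+\eta^{-1/\alpha})m^*$. By \eqref{tail} it has the stated exponential moments.
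\fproof

\subsection{The state process and its derivative}
\begin{theorem}{[Solution of the state equation]}\label{existence}\\
Assume $D(p,q)$ and \eqref{range}. There is a unique family of continuous processes $X^u$, $u\in\mathcal A_1\times\mathcal A_2$, such that
\begin{enumerate}
\item $X^u(t)=x(t,Y)$ for discrete $u$, where $x$ solves \eqref{param};
\item if $u^{(j)}\to u$ in measure, then $\E\sup_t|X^{u^{(j)}}(t)-X^u(t)|^m\to0$ for all $m<\infty$.
\end{enumerate}
Each $X^u$ solves \eqref{state}, and $\sup_u\E\sup_t|X^u(t)|^m<\infty$ for all $m<\infty$.
\end{theorem}
\dproof
Uniqueness is clear, since $u^n\to u$ in measure.

Multiply $b$ and $\sigma$ by a smooth cutoff in $(t,v_1,v_2)$, equal to $1$ near $[0,1]\times\mathbf A_1\times\mathbf A_2$, and expand in real Fourier series on a large cube. The coefficients decay faster than any power of the frequency. After enumerating and rescaling the trigonometric functions we obtain
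\begin{equation}\label{fourier}
b=\sum_kb_k(x)\varphi_k(t,v_1)\psi_k(v_2),\qquad\sigma=\sum_k\sigma_k(x)\varphi_k(t,v_1)\psi_k(v_2),
\end{equation}
where $\varphi_k,\psi_k$ and their gradients are bounded by $1$, and $\|b_k\|_{C^5_b}+\|\sigma_k\|_{C^5_b}\le Ck^{-2}$.

Take the driver consisting of the integrands $\varphi_k(t,u_1)\psi_k(u_2)$, each with both integrators, and with weights proportional to $k^{-2}$. The functions $b_k$ and $\sigma_k$, divided by the weights, form a field $V\in C^3_b(\R;\ell^\infty)$ which does not depend on $u$. Let $X^u$ solve $dX=V(X)\,d\bZ$, $X(0)=x_0$.

Lemma \ref{roughforward} with $G=V(X^u)$ shows that $X^u$ solves \eqref{state}. By (R3) and Lemma \ref{count} with $\eta=1$, we have $\sup_t|X^u(t)-x_0|\le C\nu$, which gives the moment bounds. Property 2 follows from these bounds, Lemma \ref{lift} and (R3).

Finally let $u$ be discrete, and let $y$ be a point of a cell $a_1\times a_2$ of its level. Repeat the construction for the constant signals $y$, which satisfy $D(2,2)$. The resulting rough path consists of It\^o integrals, and it equals $\bZ$ a.s.\ on $\{Y\in a_1\times a_2\}$. The corresponding solution is $\mathbb F$-adapted and solves the forward equation, hence the It\^o equation \eqref{param}. This proves property 1.
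\fproof

From now on $J_i(u)$ is defined by \eqref{perf} with $X=X^u$. By Theorem \ref{existence} and Proposition \ref{density}(ii), it is bounded, and it is continuous under convergence in measure.

A \emph{direction} for player 1 is a bounded $\R^{d_1}$-valued function $\beta(t,\omega,y_1)$, measurable in the same sense as a control. For discrete $u$ and $\beta$, the derivative of $x(t,y)$ in the direction $\beta$ is the solution of the classical linear equation
\begin{equation}\label{var}
d\chi=(\partial_xb\,\chi+\nabla_{v_1}b\cdot\beta)\,dt+(\partial_x\sigma\,\chi+\nabla_{v_1}\sigma\cdot\beta)\,dB,\qquad\chi(0,y)=0 .
\end{equation}

\begin{proposition}\label{derivative}
The map $(u,\beta)\mapsto\chi(\cdot,Y)$ extends from discrete data to all controls $u$ and all directions with $|\beta|\le1$. For every $m<\infty$, the extension $\chi^{u,\beta}$ is bounded in $L^m(\PP;C[0,1])$ and continuous in that space under convergence in measure.
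\end{proposition}
\dproof
Add to the previous driver the product integrands $(\nabla_{v_1}\varphi_k(t,u_1)\cdot\beta)\psi_k(u_2)$, again with both integrators. By \eqref{fourier}, equations \eqref{state} and \eqref{var} correspond to a rough equation for $(X,\chi)$. Up to the weights, its fields are $(\sigma_k(x),\sigma_k'(x)\chi)$ and $(0,\sigma_k(x))$, and the same with $b_k$. They are not bounded, so we need an a priori estimate.

Let $J$ be an interval with left endpoint $s$, and put $R=1+|\chi(s)|$. On $J$ the triple $(x,z,z')=(X,\chi/R,1/R)$ solves the equation with fields $(\sigma_k(x),\sigma_k'(x)z,0)$ and $(0,\sigma_k(x)z',0)$, and the same with $b_k$. These fields do not depend on $R$, and initially $|z|,|z'|\le1$. Cut them off outside $\{|z|,|z'|\le3\}$. By (R3) there is $\eta>0$, depending only on the coefficients, such that the solution moves by at most $1$ if $|\bZ|_J\le\eta$. The cutoff is then inactive, and $1+|\chi|\le2R$ on $J$.

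By Lemma \ref{count}, the solution exists on $[0,1]$ and $\sup_t|\chi(t)|\le2^\nu$. This gives the moment bounds. Truncating the fields outside a neighbourhood of a given solution, we see from (R3) that $\chi$ is a continuous function of $\bZ$. Lemma \ref{lift} now gives the asserted continuity. For discrete data, $\chi$ is identified with the solution of \eqref{var} as in the last step of the proof of Theorem \ref{existence}.
\fproof

We define $\chi^{u,\beta}$ for all directions by scaling, and we put
\begin{equation}\label{DJ}
DJ_1(u;\beta)=\E\Big[\int_0^1\big\{\partial_xf_1\,\chi^{u,\beta}(t)+\nabla_{v_1}f_1\cdot\beta(t,Y_1)\big\}dt+g_1'(X^u(1))\chi^{u,\beta}(1)\Big].
\end{equation}
On each set $\{|\beta|\le C\}$ this expression is bounded, and it is continuous in $(u,\beta)$ under convergence in measure. The same statements hold for player 2.

\section{A sufficient maximum principle}
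The pair $Y$ may have no conditional density, but its discretisations do. For $y$ in a non-null cell $a_1\times a_2$ of level $n$, let
\[
\rho^n(t,y)=\frac{\PP(Y\in a_1\times a_2\,|\,\F_t)}{\mu_1(a_1)\mu_2(a_2)},
\]
and put $\rho^n=0$ on null cells. For every $\F_t$-measurable and integrable $\Phi(y)$ which is discrete of level $n$,
\begin{equation}\label{disint}
\E[\Phi(Y)]=\int\E[\Phi(y)\rho^n(t,y)]\,\mu(dy).
\end{equation}

Fix $u\in\mathcal A_1\times\mathcal A_2$, and let $x^n(t,y)$ solve \eqref{param} with the controls $u^n$. Following \cite{DrO2}, with $\rho^n$ in the place of $\E[\delta_Y(y)|\F_t]$, we introduce the \emph{Hamiltonians}
\[
H^n_i(t,x,y,v_1,v_2)=\rho^n(t,y)f_i(t,x,v_1,v_2)+b(t,x,v_1,v_2)P^n_i(t,y)+\sigma(t,x,v_1,v_2)Q^n_i(t,y).
\]
The \emph{adjoint processes} $(P_i^n,Q_i^n)$ are the square integrable solutions of the linear BSDEs
\begin{equation}\label{bsde}
dP^n_i=-\partial_xH^n_i\,dt+Q^n_i\,dB,\qquad P^n_i(1,y)=g_i'(x^n(1,y))\,\rho^n(1,y).
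\end{equation}
Here and below, derivatives of $H^n_i$ are evaluated at $(x^n,u^n)$. Put
\[
\Gamma^n_1(t,y_1)=\int\nabla_{v_1}H^n_1\,\mu_2(dy_2),\qquad\Gamma^n_2(t,y_2)=\int\nabla_{v_2}H^n_2\,\mu_1(dy_1),
\]
and write $\langle\Gamma,\beta\rangle=\E\int_0^1\!\int\Gamma\cdot\beta\,d\mu_i\,dt$.

\begin{lemma}\label{gamma}
The sequence $\Gamma^n_i$ converges weakly in $L^1(dt\otimes\PP\otimes\mu_i)$. Its limit $\Gamma_i$ satisfies $\langle\Gamma_i,\beta\rangle=DJ_i(u;\beta)$ for all directions $\beta$.
\end{lemma}
\dproof
Let $i=1$, and let $\chi$ solve \eqref{var} with data $(u^n,\beta^n)$. For each $y$, It\^o's formula and \eqref{bsde} give
\[
\E[P^n_1(1)\chi(1)]=\E\int_0^1\big\{(\nabla_{v_1}H^n_1-\rho^n\nabla_{v_1}f_1)\cdot\beta^n-\rho^n\partial_xf_1\,\chi\big\}dt .
\]
Integrate with respect to $\mu$ and use \eqref{disint}. Since $\Gamma_1^n$ is constant on the cells of level $n$, we get
\[
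DJ_1(u^n;\beta^n)=\langle\Gamma^n_1,\beta^n\rangle=\langle\Gamma^n_1,\beta\rangle .
\]
The left side tends to $DJ_1(u;\beta)$. So $(\Gamma^n_1)$ is weakly Cauchy in the $L^1$-space of the product of the predictable and Borel $\sigma$-fields. That space is weakly sequentially complete.
\fproof

The first order condition for player $i$ is
\begin{equation}\label{foc}
\Gamma_i(t,y_i)\cdot(v-u_i(t,y_i))\le0\quad\text{for all }v\in\mathbf A_i,\qquad dt\otimes\PP\otimes\mu_i\text{-a.e.}
\end{equation}
In the next theorem we assume joint concavity, as in \cite{DrO1}, rather than the Arrow-type condition of \cite{DrO2}.

\begin{theorem}{[Sufficient maximum principle]}\\
Assume $D(p,q)$ and \eqref{range}. Let $u\in\mathcal A_1\times\mathcal A_2$, and suppose that for $i=1,2$:
\begin{enumerate}
\item $g_i$ is concave;
\item for infinitely many $n$, $H^n_i$ is a.e.\ concave in $(x,v_i)\in\R\times\mathbf A_i$ when the other player's action is given by $u^n$;
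\item condition \eqref{foc} holds.
\end{enumerate}
Then $u$ is a Nash equilibrium.
\end{theorem}
\dproof
Let $v\in\mathcal A_1$, let $n$ be as in assumption 2, and let $\tilde x$ solve \eqref{param} with the controls $(v^n,u^n_2)$. Since $g_1$ is concave,
\[
\rho^n(1)\{g_1(\tilde x(1))-g_1(x^n(1))\}\le P^n_1(1)(\tilde x(1)-x^n(1)).
\]
Apply It\^o's formula to the right side, and then use \eqref{disint} and assumption 2:
\begin{align*}
J_1(v^n,u^n_2)-J_1(u^n)&\le\E\int_0^1\!\!\int\big\{H^n_1(\tilde x,v^n,u^n_2)-H^n_1(x^n,u^n_1,u^n_2)-\partial_xH^n_1\,(\tilde x-x^n)\big\}d\mu\,dt\\
&\le\langle\Gamma^n_1,v^n-u^n_1\rangle=\langle\Gamma^n_1,v-u_1\rangle .
\end{align*}
Letting $n\to\infty$, we obtain $J_1(v,u_2)-J_1(u)\le\langle\Gamma_1,v-u_1\rangle\le0$. The argument for player 2 is the same.
\fproof

\section{A necessary maximum principle}
No concavity is needed in this section.

\begin{theorem}{[Necessary maximum principle]}\\
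Assume $D(p,q)$ and \eqref{range}. For $u\in\mathcal A_1\times\mathcal A_2$ the following statements are equivalent:
\begin{enumerate}
\item For all $v_1\in\mathcal A_1$ and $v_2\in\mathcal A_2$, the right derivatives at $\delta=0$ of $J_1(u_1+\delta(v_1-u_1),u_2)$ and $J_2(u_1,u_2+\delta(v_2-u_2))$ are nonpositive.
\item Condition \eqref{foc} holds for $i=1,2$.
\end{enumerate}
These derivatives always exist. In particular, every Nash equilibrium satisfies \eqref{foc}, and then $\Gamma_i=0$ a.e.\ on the set where $u_i$ lies in the interior of $\mathbf A_i$.
\end{theorem}
\dproof
Put $\beta=v_1-u_1$. Discrete controls involve only finitely many It\^o equations, whose solutions are differentiable in the control in every $L^m$, with derivative \eqref{var}. Hence, for $0\le\delta\le1$,
\[
J_1(u^n_1+\delta\beta^n,u^n_2)-J_1(u^n)=\int_0^\delta DJ_1(u^n_1+s\beta^n,u^n_2;\beta^n)\,ds .
\]
Since $J_1$ and $DJ_1$ are bounded and continuous, the same identity holds without the superscripts $n$, and its integrand is continuous in $s$. By Lemma \ref{gamma}, the right derivative at $0$ is $\langle\Gamma_1,v_1-u_1\rangle$. Thus 2 implies 1.

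Conversely, take $v_1$ equal to a constant $v\in\mathbf A_1$ on the set $\{\Gamma_1\cdot(v-u_1)>0\}$, and equal to $u_1$ elsewhere. Statement 1 forces this set to be null. Letting $v$ run through a countable dense subset of $\mathbf A_1$ gives \eqref{foc}. Player 2 is treated in the same way.
\fproof

\section{Examples}
We describe each pair $Y$ by its conditional law given $\F_1$. The auxiliary randomness is taken from the increments of $B$ after time $1$, so that $Y$ is $\F_{T_0}$-measurable. For a family of signs $(x_l)$ and a finite set $A$ of indices, $x_A=\prod_{l\in A}x_l$ denotes the Walsh function.

\subsection{Two insiders who together know the whole future}
\begin{theorem}\label{good}
There is a pair $Y$ with the properties stated in Theorem \ref{main}(b).
\end{theorem}
\dproof
Transform the independent Gaussian coefficients in the L\'evy--Ciesielski expansion of $B|_{[0,1]}$ into uniform variables, and list all their binary digits. This gives independent fair signs $\epsilon_1,\epsilon_2,\dots$ which generate $\F_1$ up to null sets, and we may take $\epsilon_1=\operatorname{sign}B(1)$. The Walsh functions $\epsilon_S$ form an orthonormal basis of $L^2(\F_1)$.

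On $G_n=\{\pm1\}\times\{0,1\}^n$, with the uniform probability, define the kernel
\[
\pi_n\big((s,a),(s',a')\big)=ss'(-1)^{a\cdot a'} .
\]
Its rows and columns have mean zero. The matrix $2^{-n/2}((-1)^{a\cdot a'})$ is orthogonal. Hence the operator with kernel $\pi_n$ on $L^2(G_n)$ has $2^n$ nonzero singular values, all equal to $2^{-n/2}$.

Let $Y_i=(Y_{i,n})_{n\ge1}$. Given $\F_1$, the pairs $(Y_{1,n},Y_{2,n})$ are independent, with densities $1+\epsilon_n\pi_n$ on $G_n\times G_n$. Then each $Y_i$ is uniform and independent of $\F_1$. Testing on functions of finitely many coordinates shows that $c_{\epsilon_S}$ has the kernel $\prod_{n\in S}\pi_n$. For $S=\emptyset$ this says that $Y_1$ and $Y_2$ are independent. Schatten norms are multiplicative on tensor products, so
\[
\sum_S\|c_{\epsilon_S}\|_p=\prod_{n\ge1}\big(1+2^{-n(1/2-1/p)}\big)<\infty\qquad\text{for all }p>2 .
\]
Thus $D(p,1)$ holds, and $(p,1)$ satisfies \eqref{range} when $p<\infty$.

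On the other hand, $\epsilon_n=\pi_n(Y_{1,n},Y_{2,n})$ a.s., so $B|_{[0,1]}$ is a function of $Y$. In the filtration $\F_t\vee\sigma(Y)$ the signs of all increments are known in advance. Since $B$ has infinite variation, the integrals of step processes bounded by $1$ are unbounded in probability on every subinterval of $[0,1]$. So $B$ is not a semimartingale there.

Finally, let $0<t\le1$ and write $B(t)=\phi(Y)$. The conditional law of $Y$ given $\F_t$ is carried by the level set $\{\phi=B(t)\}$. A fixed $\sigma$-finite measure charges only countably many level sets, and $B(t)$ has no atoms. Hence the conditional law is a.s.\ singular with respect to any such measure. No Donsker delta functional exists, however the signals are coded by real numbers.
\fproof

\begin{remark}
{\rm The players can use this information. Let $\mathbf A_i=[-1,1]$, $dX=u_1u_2\,d^-B$, $X(0)=0$, and $J_1=J_2=\E X(1)$. If either player ignores their signal, the payoff is $0$. If player $i$ plays the sign coordinate of $Y_{i,1}$, then $\E[u_1u_2|\F_1]=\epsilon_1/2$ and the payoff is $1/\sqrt{2\pi}$. By \eqref{moments}, no pair of controls earns more than $2K\sqrt r$. A single player who held both signals could earn an arbitrarily large amount.}
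\end{remark}

\subsection{Sharpness of the threshold}
\begin{theorem}\label{bad}
There are a pair $Y$ and controls $u_1,u_2$ with values $\pm1$ such that:
\begin{enumerate}
\item $\F_1,Y_1,Y_2$ are pairwise independent;
\item $D(p,q)$ holds whenever $2\le p\le\infty$, $1\le q<\infty$, $1/p+1/q\le1$ and $(p,q)\ne(2,2)$;
\item for every $t\in(0,1]$, the integrals \eqref{forward} with $\varphi=u_1u_2$ are unbounded in probability as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

The idea is to cut time into blocks and to couple the signals so that the integrals over the blocks tend to have the same sign. Two devices keep the coefficients $c_F$ small. The coupling involves only majorities, whose Walsh coefficients are small. Also, it involves only one row of a large table, and the row is selected by the past of $B$.\\

\dproof
\emph{Step 1: majority.} For odd $N$, let $\Maj(x)=\operatorname{sign}(x_1+\dots+x_N)=\sum_A\widehat M_N(A)x_A$ on $\{\pm1\}^N$. We recall some standard facts; see \cite{OD}. Only sets $A$ of odd size occur, and $\sum_A\widehat M_N(A)^2=1$. Since $\Maj$ is increasing, $|\widehat M_N(A)|\le\widehat M_N(\{l\})$ for $l\in A$. The $N$ singleton coefficients are equal, hence at most $N^{-1/2}$. Interpolating between $\ell^2$ and $\ell^\infty$ gives
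\begin{equation}\label{maj}
\|\widehat M_N\|_{\ell^p}\le N^{1/p-1/2},\qquad2\le p\le\infty .
\end{equation}

\emph{Step 2: the construction on one interval.} Fix an interval $I\subset[0,1]$ and an integer $L\ge2$. Choose odd integers
\begin{equation}\label{growth}
N_L=1,\qquad N_{i-1}\ge2^{L(N_i+3L)}\quad(2\le i\le L),
\end{equation}
and put $n_i=N_1+\dots+N_{i-1}$. Divide $I$ into $L$ equal blocks, and divide block $i$ into $N_i$ equal steps, open on the left. Let $g^i\in\{\pm1\}^{N_i}$ be the signs of the increments of $B$ over the steps of block $i$. Write $g^{<i}=(g^1,\dots,g^{i-1})\in\{\pm1\}^{n_i}$.

Let $G$ be the group, under coordinatewise multiplication, of all tables of signs
\[
z=\big(z^i(a)\in\{\pm1\}^{N_i}:\ 1\le i\le L,\ a\in\{\pm1\}^{n_i}\big).
\]
Put $e^i=g^iz^i(g^{<i})$, with coordinatewise product, and $m_i=\Maj(e^i)$. Given $\F_1$, let $z$ be uniform on the set $\{m_1=\dots=m_L\}$. Its density with respect to the uniform law on $G$ is
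\begin{equation}\label{dens}
k(g,z)=2^{L-1}1_{\{m_1=\dots=m_L\}}=\sum_{S\subset\{1,\dots,L\},\ |S|\text{ even}}\ \prod_{j\in S}m_j .
\end{equation}
Let $Y_1$ be uniform on $G$ and independent of $\F_1\vee\sigma(z)$, and let $Y_2=Y_1z$. Then each $Y_i$ is uniform and independent of $\F_1$.

\emph{Step 3: the coefficients.} Let $R$ be a set of steps. The operator $c_{g_R}$ is convolution on $G$ with the function $k_R(z)=\E[g_Rk(g,z)]$, in which $z$ is held fixed. So $\|c_{g_R}\|_p$ is the $\ell^p$-norm of the Walsh coefficients of $k_R$. In \eqref{dens} we insert
\[
m_j=\sum_{A_j\ne\emptyset}\widehat M_{N_j}(A_j)\,g^j_{A_j}\,z^j(g^{<j})_{A_j}.
\]
A term with $\max S=i$ does not depend on the later blocks of $g$, and it depends on $g^i$ only through the factor $g^i_{A_i}$. It can therefore contribute to $k_R$ only if $i$ is the last block which $R$ meets and $A_i$ is the part $R_i$ of $R$ in that block. The term $S=\emptyset$ contributes only when $R=\emptyset$. In particular $k_\emptyset=1$, so $Y_1$ and $Y_2$ are independent.

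For $R\ne\emptyset$ with last block $i$, we sum over the values $a$ of $g^{<i}$ and find
\[
k_R(z)=2^{-n_i}\widehat M_{N_i}(R_i)\sum_a\ \sum_{\substack{S'\subset\{1,\dots,i-1\}\\|S'|\text{ odd}}}\ \sum_{(A_j)_{j\in S'}}\pm\,z^i(a)_{R_i}\prod_{j\in S'}\widehat M_{N_j}(A_j)\,z^j(a^{<j})_{A_j}.
\]
This vanishes if $i=1$. The Walsh functions of $z$ in this sum are all different: the first factor determines $a$, and the others determine $S'$ and the $A_j$. Every $S'$ is nonempty, and $N_j\ge N_{i-1}$ for $j<i$. Hence \eqref{maj} gives
\[
\|c_{g_R}\|_p\le2^{-n_i(1-1/p)}\,2^L\,N_{i-1}^{1/p-1/2}.
\]

Let $(p,q)$ be as in statement 2, and put
\[
\Delta=\Big(1-\frac1p-\frac1q\Big)+\Big(\frac12-\frac1p\Big).
\]
Both brackets are nonnegative, and they vanish together only at $(2,2)$. So $\Delta>0$. There are at most $2^{n_i+N_i}$ sets $R$ with last block $i$, and $2^{n_i}\ge N_{i-1}$. Summing over these sets,
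\[
\Big(\sum_R\|c_{g_R}\|_p^q\Big)^{1/q}\le2^{N_i+L}\,2^{-n_i(1-1/p-1/q)}N_{i-1}^{1/p-1/2}\le2^{N_i+L}N_{i-1}^{-\Delta}.
\]
If $L\Delta\ge1$, the right side is at most $2^{-2L}$ by \eqref{growth}. Therefore
\begin{equation}\label{small}
\sum_{R\ne\emptyset}\|c_{g_R}\|_p^q\le L2^{-2L}\le2^{-L}\qquad\text{whenever }L\Delta\ge1 .
\end{equation}

\emph{Step 4: the integral.} On step $l$ of block $i$, let $u_1$ be the $l$-th entry of $Y_1^i(g^{<i})$, and let $u_2$ be the $l$-th entry of $Y_2^i(g^{<i})$. These are controls, because $g^{<i}$ is known when block $i$ starts. Their product is a step process. If $B_{i,l}$ denotes the increment of $B$ over that step, its integral over $I$ is
\[
Z=\sum_{i,l}z^i(g^{<i})_l\,B_{i,l}=\sum_{i,l}e^i_l\,|B_{i,l}| .
\]
Given $\F_1$, the vector $(e^1,\dots,e^L)$ is uniform on the set where all majorities agree. So it is independent of $\F_1$. Let $m$ be the common majority. The vectors $me^i$ are independent, and each is uniform on $\{\Maj=1\}$. Hence $mZ$ is the sum of the independent variables $T_i=\sum_lme^i_l|B_{i,l}|$.

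Conditioning on $\{\Maj=1\}$ does not change the mean of an even function, so $\E T_i^2=|I|/L$. A sum $S_N$ of $N$ independent fair signs satisfies $\E|S_N|\ge(\E S_N^2)^{3/2}(\E S_N^4)^{-1/2}\ge\sqrt{N/3}$. Thus
\[
\E T_i=\E|S_{N_i}|\,\sqrt{\frac{2|I|}{\pi LN_i}}\ge\frac25\sqrt{\frac{|I|}L},
\]
and we conclude that
\begin{equation}\label{large}
\E[mZ]\ge\tfrac25\sqrt{L|I|},\qquad\operatorname{Var}(mZ)\le|I| .
\end{equation}

\emph{Step 5: conclusion.} Carry out this construction on each interval $I_n=(2^{-n},2^{1-n}]$, $n\ge1$, with $L=4^n$, independently given $\F_1$. Let $Y_i$ be the sequence of all tables of player $i$, and use on each $I_n$ the controls of Step 4.

The signs $g$ belonging to different intervals are independent. So the coefficient of a Walsh function of these signs is the tensor product of the coefficients found in Step 3, with the projection onto the constants for each interval that is not involved. This gives statement 1. Complete these Walsh functions to an orthonormal basis of $L^2(\F_1)$. The added functions have $c_F=0$, since the conditional law of $Y$ depends only on the signs. Therefore
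\[
\sum_j\|c_{F_j}\|_p^q=\prod_{n\ge1}\Big(1+\sum_{R\ne\emptyset\text{ in }I_n}\|c_{g_R}\|_p^q\Big).
\]
Every factor is finite, and \eqref{small} applies to all but finitely many of them. This proves statement 2.

By \eqref{large}, the integrals $Z_n$ over the intervals $I_n$ satisfy $|Z_n|\to\infty$ in probability. Fix $t>0$ and $n$ with $I_n\subset[0,t]$. Let $U^\varepsilon$ be the integral \eqref{forward} with $\varphi=u_1u_2$, and let $U^\varepsilon_n$ be the part of it coming from $s\in I_n$. Then $U_n^\varepsilon\to Z_n$ a.s.\ as $\varepsilon\downarrow0$. Reversing all signs in the $n$-th table of player 2 preserves the joint law of $B|_{[0,1]}$ and $Y$. It changes the sign of $U^\varepsilon_n$ and leaves $U^\varepsilon-U^\varepsilon_n$ unchanged. So for every $c>0$,
\[
\liminf_{\varepsilon\downarrow0}\PP(|U^\varepsilon|>c)\ge\tfrac12\liminf_{\varepsilon\downarrow0}\PP(|U^\varepsilon_n|>c)\ge\tfrac12\PP(|Z_n|>c).
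\]
The right side tends to $1/2$ as $n\to\infty$. This proves statement 3, and with it Theorem \ref{main}(c).
\fproof

\end{document}
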